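# A Sharp Global Penalty Threshold for Strongly Convex Problems with Cardinality Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A cardinality constraint can be replaced by a penalty on all but the $k$ largest entries of the decision vector. Banjac and Goulart showed that, for a convex objective $f$ on a box, this preserves local optimality of a point $x^*$ once the penalty weight exceeds $\|\nabla f(x^*)\|_\infty$. We prove a global counterpart. Suppose that $f$ is smooth and strongly convex with condition number $\kappa$, and that the box is symmetric or has lower bound zero. Then the two problems have the same global minimizers once the weight exceeds $C(\kappa)\|\nabla f(x^*)\|_\infty$, where $x^*$ is any local minimizer of the constrained problem and

$$C(\kappa)=1+(\sqrt\kappa-1)(\sqrt\kappa+\sqrt{\kappa+1})<2\kappa .$$

No smaller factor depending on $\kappa$ alone is valid, even for least squares. The same factor is optimal for rank constraints, and the factor $2\kappa$ suffices for cardinality constraints when $\kappa$ is only a restricted condition number.

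## I. INTRODUCTION

This paper concerns the problem

$$\begin{aligned}&\text{minimize}&&f(x)\\&\text{subject to}&&x\in\mathcal B,\quad \operatorname{card}(x)\le k,\end{aligned}\tag{$\mathcal P$}$$

where $f:\mathbb R^n\to\mathbb R$ is convex and differentiable, $1\le k<n$, and $\mathcal B=\{x\in\mathbb R^n\mid l\le x_i\le u\}$ with $-\infty\le l\le0<u\le\infty$. Best subset selection and compressed sensing are standard instances. A continuous substitute for $\mathcal P$, often called the trimmed lasso, is

$$\begin{aligned}&\text{minimize}&&h(x):=f(x)+\gamma\varphi_{[k]}(x)\\&\text{subject to}&&x\in\mathcal B,\end{aligned}\tag{$\mathcal R$}$$

where $\gamma>0$ and $\varphi_{[k]}(x)$ is the sum of the $n-k$ smallest magnitudes in $x$.

The authors in [1, Theorem 1] prove that if $\gamma>\|\nabla f(x^*)\|_\infty$, then $x^*$ is a local minimizer of $\mathcal P$ exactly when it is a local minimizer of $\mathcal R$. This condition uses the gradient at a single point. It does not, however, prevent $\mathcal R$ from having a better point elsewhere that violates the cardinality constraint.

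The thresholds known to us for global equivalence control the gradient over a set containing all candidate solutions. The threshold in [2] depends on a bound on the norm of the minimizers. For $f(x)=\frac12\|Ax-b\|^2$, the authors in [3], [4] obtain $\|b\|\max_i\|a_i\|$, where $a_i$ are the columns of $A$, and [4] shows that this value works for all local minimizers. The authors in [5] treat all directional stationary points, for more general objectives and also for rank constraints. Results based on error bounds and Lipschitz constants are given in [6], [7].

These thresholds can be arbitrarily far from the smallest valid one. Take $\mathcal B=\mathbb R^2$, $k=1$ and $f(x)=\frac12\|x-(M,1)\|^2$ with $M$ large. The global minimizers of $\mathcal P$ and $\mathcal R$ agree for every $\gamma\ge1$. Yet $(M-\gamma,1)$ is a local minimizer of $\mathcal R$ for $M-1<\gamma<M$, so every threshold that covers all local minimizers is at least $M$. Small weights are of interest because large ones fill $\mathcal R$ with poor local minimizers [4].

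In this paper we show that the gradient at one point also governs global equivalence. For smooth strongly convex $f$ and $l\in\{0,-u\}$, it is enough to multiply the threshold of [1] by $C(\kappa)$. This factor is independent of $n$ and $k$, and is the best possible such factor. The result determines the smallest exact weight of each instance to within $C(\kappa)$. The gradient may be evaluated at the minimizer over any admissible sparsity pattern, so when $\kappa$ is known, one convex problem yields a valid weight. We also show that the factor must grow with $\kappa$, and that for other boxes it must in general grow with $k$.

Several ingredients are known. Lower bounds on the entries retained at a fixed point of a thresholding method appear in [8], and gaps of this kind are used to compare sparse stationary points in [9]. Lemma 1 combines two interpolation inequalities in the manner of [10]. Lemma 3 uses Maurey's sampling argument [11], much as in the transfer principle of [12]. The passage from matrices to vectors uses a rearrangement argument of the kind found in [13].

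Section II proves the main result and Section III shows that it is tight. Section IV treats restricted strong convexity, rank constraints and the proximal gradient method. Section V specializes to sparse regression, and Section VI concludes.

### Notation

The Euclidean norm, or the Frobenius norm for matrices, is $\|\cdot\|$. The vector $x_S$ agrees with $x$ on the index set $S$ and is zero elsewhere. We have

$$\varphi_{[k]}(x)=\min_{|S|=k}\|x_{S^c}\|_1 ,$$

and we call a minimizing $S$ a *leading set* of $x$. The Bregman distance of $f$ is

$$D(z,x):=f(z)-f(x)-\langle\nabla f(x),z-x\rangle\ge0 .$$

The word *feasible* always refers to $\mathcal P$. A feasible $\bar x$ is *polished* if it minimizes $f$ over $\{z\in\mathcal B\mid\operatorname{supp}z\subseteq\operatorname{supp}\bar x\}$. Every local minimizer of $\mathcal P$ is polished. For feasible $\bar x$ we set

$$\delta(\bar x):=\begin{cases}\max_{i:\,\bar x_i=0}|\nabla_if(\bar x)|,&l<0,\\ \max_{i:\,\bar x_i=0}\max\{-\nabla_if(\bar x),0\},&l=0,\end{cases}$$

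so that $\delta(\bar x)\le\|\nabla f(\bar x)\|_\infty$. If $\bar x$ is polished and $z\in\mathcal B$, then the optimality conditions and the definition of $\delta$ give

$$-\nabla_if(\bar x)(z_i-\bar x_i)\le\begin{cases}0,&\bar x_i\ne0,\\ \delta(\bar x)|z_i|,&\bar x_i=0.\end{cases}\tag{1}$$

The second bound remains valid when $z_i$ is multiplied by a positive number.

## II. GLOBAL EQUIVALENCE OF THE REFORMULATION

Throughout this section the objective is of the following type.

**Assumption 1.** On $\mathbb R^n$, the function $f$ is $\mu$-strongly convex and $\nabla f$ is $L$-Lipschitz, where $0<\mu\le L$.

We write $\kappa:=L/\mu$ and $r:=\sqrt\kappa$. Dividing $f$ and $\gamma$ by $L$ does not change the minimizers, so we take $L=1$ in all proofs. Define

$$p(s):=(s-r)^2-2(r-1)^2s=(s-a_0)^2-(r-1)^2(\kappa+1),\qquad a_0:=\kappa-r+1.\tag{2}$$

The larger root of $p$ is $C(\kappa)$. Both roots are positive and their sum is $2a_0$, so $C(\kappa)<2\kappa$. Also $C(1)=1$, and $C(\kappa)/(2\kappa)\to1$ as $\kappa\to\infty$.

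The proximal gradient method for $\mathcal R$ is

$$x_{t+1}\in\operatorname*{argmin}_{z\in\mathcal B}\Big\{\tfrac L2\big\|z-x_t+\tfrac1L\nabla f(x_t)\big\|^2+\gamma\varphi_{[k]}(z)\Big\}.\tag{3}$$

We call $x$ a *fixed point* if (3) holds with $x_{t+1}=x_t=x$. Up to an additive constant, the function in (3) majorizes $h$ and equals it at $x_t$. Hence every global minimizer of $\mathcal R$ is a fixed point.

We need two lemmas, one about $f$ and one about the penalty.

**Lemma 1.** *Let Assumption 1 hold with $L=1$. For $x,\bar x\in\mathbb R^n$, put $d:=x-\bar x$ and $e:=\nabla f(x)-\nabla f(\bar x)$. Then*

$$\|d-re\|^2\le2(r-1)^2D(x,\bar x).$$

*Proof:* If $\kappa=1$, then $e=d$ and both sides vanish. Let $\kappa>1$. A convex function with $K$-Lipschitz gradient has Bregman distance at least $1/(2K)$ times the squared difference of its gradients [14, Theorem 2.1.5]. Applying this to $f-\frac\mu2\|\cdot\|^2$ with $K=1-\mu$ gives

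$$2D(x,\bar x)\ge\mu\|d\|^2+\frac{\|e-\mu d\|^2}{1-\mu}=\frac{\|d\|^2-2\langle d,e\rangle+\kappa\|e\|^2}{\kappa-1}.\tag{4}$$

The same lower bound holds for $2D(\bar x,x)=2\langle d,e\rangle-2D(x,\bar x)$. Multiply the first inequality by $r(r-1)$ and the second by $r-1$. These weights sum to $\kappa-1$, so addition yields

$$2(r-1)^2D(x,\bar x)+2(r-1)\langle d,e\rangle\ge\|d\|^2-2\langle d,e\rangle+\kappa\|e\|^2,$$

which is the claim. ∎

**Lemma 2.** *Let $l\in\{0,-u\}$, $y\in\mathbb R^n$, and $x\in\mathcal B$ with $\operatorname{card}(x)>k$. Suppose that $x$ minimizes $\frac12\|z-y\|^2+\gamma\varphi_{[k]}(z)$ over those $z\in\mathcal B$ that differ from $x$ in at most two entries. Then*

$$x_i(y_i-x_i)\ge0\quad\text{and}\quad|y_i|>\gamma\qquad\text{for all }i\in\operatorname{supp}x.$$

*If $u=\infty$, then also $y_i=x_i$ on every leading set of $x$.*

*Proof:* Moving a nonzero $x_i$ towards zero stays in $\mathcal B$ and does not increase $\varphi_{[k]}$. This gives the first inequality, so $y_i$ has the sign of $x_i$.

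Let $j$ be any index of smallest nonzero magnitude. At least $k$ other entries are as large in magnitude, so shrinking $x_j$ decreases $\varphi_{[k]}$ at unit rate. Therefore $|y_j|\ge|x_j|+\gamma>\gamma$.

If $|x_i|>|x_j|$, exchange the two magnitudes and keep the signs. The new point lies in $\mathcal B$ because $l\in\{0,-u\}$. The penalty is unchanged, and the quadratic term changes by $(|x_i|-|x_j|)(|y_i|-|y_j|)$. This change is nonnegative, so $|y_i|\ge|y_j|>\gamma$.

Finally, if $u=\infty$, an entry in a leading set can be moved away from zero without leaving $\mathcal B$ or changing the penalty. For such an entry $x_i(y_i-x_i)\le0$, and hence $y_i=x_i$. ∎

**Theorem 1.** *Suppose that Assumption 1 holds and $l\in\{0,-u\}$. Let $\bar x$ be polished, and let $\gamma>0$ satisfy*

$$\gamma\ge C(\kappa)\,\delta(\bar x).$$

*a) Every fixed point $x$ of (3) with $f(x)\le f(\bar x)$ satisfies $\operatorname{card}(x)\le k$.*

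*b) Problems $\mathcal P$ and $\mathcal R$ have the same nonempty set of global minimizers.*

*Proof:* a) Suppose that $\operatorname{card}(x)>k$. Put $d:=x-\bar x$, $g:=-\nabla f(x)$ and $\bar g:=-\nabla f(\bar x)$. Since $f(x)\le f(\bar x)$, we have $D(x,\bar x)\le\langle\bar g,d\rangle$. Lemma 1 then gives

$$\sum_{i=1}^nE_i\le0,\qquad E_i:=\big(d_i+r(g_i-\bar g_i)\big)^2-2(r-1)^2\bar g_id_i.\tag{5}$$

If $\bar x_i\ne0$ or $x_i=0$, then $\bar g_id_i\le0$ by (1), and so $E_i\ge0$.

The remaining indices have $\bar x_i=0$ and $x_i\ne0$. There is at least one, because $\operatorname{card}(x)>\operatorname{card}(\bar x)$. For such an index put

$$s:=\operatorname{sign}(x_i)(x_i+rg_i),\qquad t:=\operatorname{sign}(x_i)\,\bar g_i\le\delta(\bar x).$$

Lemma 2 with $y=x+g$ shows that $s=|x_i|+r|g_i|\ge|y_i|>\gamma$. In particular $s\ge|x_i|$. We have

$$E_i=(s-rt)^2-2(r-1)^2t|x_i|.$$

If $t\le0$, then $E_i\ge s^2>0$. If $t>0$, then $s/t>\gamma/\delta(\bar x)\ge C(\kappa)$, and therefore

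$$E_i\ge(s-rt)^2-2(r-1)^2ts=t^2p(s/t)>0.$$

Thus $\sum_iE_i>0$, contradicting (5).

b) By strong convexity $\mathcal R$ has a global minimizer. Any such minimizer $x$ is a fixed point with $f(x)\le h(x)\le h(\bar x)=f(\bar x)$, so it is feasible by part a). Since $h=f$ on the feasible set, the two problems have the same optimal value and the same global minimizers. ∎

Let $\gamma^*$ denote the infimum of the weights for which $\mathcal P$ and $\mathcal R$ have the same global minimizers.

**Corollary 1.** *Suppose that Assumption 1 holds and $l\in\{0,-u\}$. If $x^*\in\mathcal B$ and $\gamma>C(\kappa)\|\nabla f(x^*)\|_\infty$, then $x^*$ is globally optimal for $\mathcal P$ if and only if it is globally optimal for $\mathcal R$. Moreover, every global minimizer $x^*$ of $\mathcal P$ satisfies*

$$\delta(x^*)\le\gamma^*\le C(\kappa)\,\delta(x^*).$$

*Proof:* The implication from $\mathcal P$ to $\mathcal R$ and the upper bound follow from Theorem 1 with $\bar x=x^*$.

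Conversely, let $x^*$ solve $\mathcal R$. If $\operatorname{card}(x^*)>k$, shrinking its smallest nonzero entry would decrease $h$, because $\gamma>\|\nabla f(x^*)\|_\infty$. So $x^*$ is feasible and solves $\mathcal P$.

For the lower bound, let $x^*$ solve $\mathcal P$ and let $\gamma<\delta(x^*)$. Moving a suitable zero entry decreases $f$ at rate $\delta(x^*)$ and increases $\gamma\varphi_{[k]}$ at rate at most $\gamma$. Hence $x^*$ does not solve $\mathcal R$. ∎

A factor that depends on $k$ covers all boxes, and all local minimizers that are no worse than $\bar x$.

**Proposition 1.** *Suppose that Assumption 1 holds. Let $\bar x$ be polished and let $\gamma>(1+\sqrt{k\kappa})\|\nabla f(\bar x)\|_\infty$. Then every local minimizer $x$ of $\mathcal R$ with $h(x)\le f(\bar x)$ is feasible. In particular, $\mathcal P$ and $\mathcal R$ have the same global minimizers.*

*Proof:* Put $\Lambda:=\|\nabla f(\bar x)\|_\infty$, define $d,e$ as in Lemma 1, and let $S$ be a leading set of $x$. Suppose that $x_j\ne0$ for some $j\notin S$. Local optimality gives $|\nabla_jf(x)|\ge\gamma$, so $|e_j|\ge\gamma-\Lambda$.

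Coordinate $i$ contributes at least $\max\{d_i^2/\kappa,\,e_i^2\}$ to the right-hand side of (4). Hence

$$2D(x,\bar x)\ge\|d_S\|^2/\kappa+(\gamma-\Lambda)^2 .$$

This also holds for $\kappa=1$, where $e=d$ and $2D(x,\bar x)=\|d\|^2$. On the other hand, (1) and $h(x)\le f(\bar x)$ give

$$D(x,\bar x)\le\Lambda\|d_S\|_1-(\gamma-\Lambda)\varphi_{[k]}(x)\le\Lambda\|d_S\|_1.$$

Thus $(\gamma-\Lambda)^2\le\sum_{i\in S}(2\Lambda|d_i|-d_i^2/\kappa)\le k\kappa\Lambda^2$, a contradiction. The last claim follows as in Theorem 1 b). ∎

## III. TIGHTNESS OF THE THRESHOLD

We construct problems with two global minimizers whose gradients differ greatly in size.

**Theorem 2.** *Let $\kappa>1$ and $n=2k+1$, and consider any of the following cases:*

*a) $\mathcal B$ is arbitrary, $1<G<C(\kappa)$, and $k$ is sufficiently large;*

*b) $\mathcal B$ and $k$ are arbitrary, and $G=1+(\sqrt\kappa-1)\sqrt{\min\{k,\kappa\}}$;*

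*c) $k$ is arbitrary, $G=1+(\sqrt\kappa-1)\sqrt k$, $l=-1/(2G)$ and $u=\infty$.*

*Then there are a function $f$ satisfying Assumption 1 with $L/\mu=\kappa$, and a global minimizer $x^*$ of $\mathcal P$ with $\nabla f(x^*)\ne0$, such that no global minimizer of $\mathcal R$ is feasible when $\gamma<G\|\nabla f(x^*)\|_\infty$. In cases a) and b), $f$ is quadratic.*

*Proof:* 1) We first choose $a>1$ such that

$$k\,p(a)+\kappa(G-1)^2=0,\tag{6}$$

with $a\ge G$ in cases a) and b). The left-hand side tends to infinity with $a$, so it suffices to find a suitable starting value at which it is nonpositive.

Since $p(1)=-(r-1)^2<0$, the polynomial $p$ is negative on $[1,C(\kappa))$. In case a) we can therefore start from $G$ when $k$ is large. In cases b) and c) we start from $a_0$, using (2) and $(G-1)^2\le k(r-1)^2$. In case b) we also have $a_0=1+r(r-1)\ge G$.

2) Write $[\alpha,\beta,\omega]$ for the vector whose first $k$ entries equal $\alpha$, whose middle entry is $\beta$, and whose last $k$ entries equal $\omega$. With $c:=\sqrt{a/r}$, define

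$$x^*:=[0,0,rc],\quad g^*:=[1,1,0],\quad x^\circ:=[a,0,0],\quad g^\circ:=[0,G,c].$$

Put $d:=x^\circ-x^*$ and $v:=d+g^\circ-g^*=[a-1,\,G-1,\,-(r-1)c]$. Let

$$f(x):=-\langle g^*,x-x^*\rangle+\frac12\|x-x^*\|^2-\frac{\kappa-1}{2\kappa}\,\frac{\langle v,x-x^*\rangle^2}{\|v\|^2}.$$

The Hessian of $f$ has eigenvalues $1/\kappa$ and $1$. Also $f(x^*)=0$ and $\nabla f(x^*)=-g^*$. Direct computation gives

$$\langle v,d\rangle=ka(a+r-2),\qquad\|v\|^2=k\Big((a-1)^2+\frac{(r-1)^2a}{r}\Big)+(G-1)^2,$$

and hence, by (6),

$$\kappa\|v\|^2-(\kappa-1)\langle v,d\rangle=k\,p(a)+\kappa(G-1)^2=0.$$

It follows that $\nabla f(x^\circ)=-g^*+d-v=-g^\circ$. Since $f$ is quadratic,

$$f(x^\circ)=-\tfrac12\langle g^*+g^\circ,d\rangle=-\tfrac k2(a-rc^2)=0.$$

The gradients at $x^\circ$ and $x^*$ vanish on their respective supports. Thus $f\ge0$ on all vectors supported on the first block, and on all vectors supported on the last block.

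3) Consider cases a) and b). Completing the square gives

$$f(x)=\min_{\theta\in\mathbb R}\Big\{\tfrac12\|x-y(\theta)\|^2+\psi(\theta)\Big\},\tag{7}$$

where

$$y(\theta):=x^*+g^*+\theta v,\qquad\psi(\theta):=\frac{\kappa\|v\|^2\theta^2}{2(\kappa-1)}-\frac12\|g^*+\theta v\|^2.$$

The middle entry $1+\theta(G-1)$ of $y(\theta)$ is never larger in magnitude than the entries of both blocks. If $\theta\ge0$, or if the middle entry is negative, then the first block dominates it because $a\ge G$. Otherwise it lies in $[0,1]$, while the entries of the last block are at least $rc=\sqrt{ar}>1$.

For every $\theta$, some nearest $k$-sparse vector to $y(\theta)$ is therefore supported on one block. By (7) and step 2, $f\ge0$ on all $k$-sparse vectors. So $x^*$ and $x^\circ$ both solve $\mathcal P$, provided that they lie in $\mathcal B$.

Now $\|\nabla f(x^*)\|_\infty=1$. For $\gamma<G$, slightly increasing the middle entry of $x^\circ$ makes $h$ negative, so no feasible point solves $\mathcal R$. To fit the construction into a given box, replace $f$ by $\tau^2f(\cdot/\tau)$ with small $\tau>0$. This preserves the Hessian and scales the points and gradients by $\tau$.

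4) In case c), restrict the minimum in (7) to $\theta\in[0,1]$ and call the result $\tilde f$. Since $\psi''=\|v\|^2/(\kappa-1)$, this is the Moreau envelope of a $1/(\kappa-1)$-strongly convex function on a segment. Hence $\tilde f$ is $1/\kappa$-strongly convex and has a $1$-Lipschitz gradient. We have $\tilde f\ge f$, with equality at $x^*$ and $x^\circ$, where the minimizers in (7) are $\theta=0$ and $\theta=1$. The gradients at these two points are therefore unchanged.

Now reverse the sign of the middle coordinate. For $\theta\in[0,1]$, using that coordinate reduces $\frac12\|x-y(\theta)\|^2$ by at most $G|l|=\frac12$. Using a coordinate of the first block reduces it by at least $\frac12$. A nearest feasible point can again be chosen on one block, so $x^*$ and $x^\circ$ solve $\mathcal P$. For $\gamma<G$, slightly decreasing the middle entry of $x^\circ$ makes $h$ negative. ∎

Case a) shows that $C(\kappa)$ cannot be reduced in Theorem 1 or Corollary 1. Case b), together with Theorem 1 and Proposition 1, shows that for $l\in\{0,-u\}$ the best factor for given $k$ and $\kappa$ is of order $\sqrt{\kappa\min\{k,\kappa\}}$. In particular, no finite factor works for all smooth convex objectives, even when $k=1$. Case c) shows that the condition on the box cannot be dropped from Theorem 1.

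The tie between the two minimizers is inessential. For a fixed $\gamma$ in the stated range, adding a small multiple of $\|x-x^*\|^2$ to $f$ makes $x^*$ the unique solution of $\mathcal P$. This preserves $\nabla f(x^*)$ and a strict gap between the two optimal values, and it does not increase the condition number.

## IV. EXTENSIONS

### A. Restricted strong convexity

Assumption 1 excludes least squares with fewer observations than variables. We now require curvature bounds only along sparse directions.

**Assumption 2.** There are $0<\mu\le L$ such that, for all $x,d\in\mathbb R^n$:

a) $D(x+d,x)\ge\frac\mu2\|d\|^2$ whenever $\operatorname{card}(d)\le3k$.

b) $D(x+d,x)\le\frac L2\|d\|^2$ whenever $\operatorname{card}(d)\le q$, where $q=2$ if $u=\infty$ and $q=k+1$ otherwise.

We again write $\kappa=L/\mu$. A minimizer of $\mathcal R$ is not known in advance to be sparse, so Assumption 2 a) cannot be applied to it directly. The next lemma deals with its tail.

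**Lemma 3.** *Let Assumption 2 hold with $L=1$. Let $J\supseteq\operatorname{supp}\bar x$ with $|J|\le2k$. For $z\in\mathbb R^n$ and $t:=\|z_{J^c}\|_1$,*

$$D(z,\bar x)\ge\frac1{2\kappa}\|(z-\bar x)_J\|^2-\frac{t^2}{2k}.$$

*Proof:* The case $t=0$ is immediate. Otherwise, draw $i\in J^c$ with probability $|z_i|/t$, and let $\xi$ be the vector whose only nonzero entry is $\xi_i=(t/k)\operatorname{sign}(z_i)$. Then $\mathbb E\xi=z_{J^c}/k$. For every fixed $w$, Assumption 2 b) and convexity give

$$\mathbb Ef(w+\xi)\le f(w)+\langle\nabla f(w),\mathbb E\xi\rangle+\frac{t^2}{2k^2}\le f(w+\mathbb E\xi)+\frac{t^2}{2k^2}.$$

Let $\hat z$ be the sum of $z_J$ and $k$ independent copies of $\xi$. Applying the inequality to each copy in turn gives $\mathbb Ef(\hat z)\le f(z)+t^2/(2k)$. Since $\mathbb E\hat z=z$, we obtain

$$\mathbb ED(\hat z,\bar x)\le D(z,\bar x)+\frac{t^2}{2k}.$$

The vector $\hat z-\bar x$ has at most $3k$ nonzero entries and agrees with $z-\bar x$ on $J$. The claim follows from Assumption 2 a). ∎

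**Theorem 3.** *Suppose that Assumption 2 holds and $l\in\{0,-u\}$. If $\bar x$ is polished and $\gamma>2\kappa\,\delta(\bar x)$, then $\mathcal P$ and $\mathcal R$ have the same nonempty set of global minimizers.*

*Proof:* Write $\delta:=\delta(\bar x)$, $I:=\operatorname{supp}\bar x$ and $\varepsilon_0:=\delta/(\gamma-\delta)$. Note that $\varepsilon_0<1/\kappa$.

1) Let $|S|=k$ and $J:=S\cup I$. For a vector $z$, put

$$t:=\|z_{J^c}\|_1,\qquad N:=\|z_{S\setminus I}\|_1,\qquad W:=\|(z-\bar x)_J\|^2,$$

so that $N^2\le kW$. Suppose that $z$ satisfies (1) and $f(z)+\gamma t\le f(\bar x)$. Then

$$0\le D(z,\bar x)\le\delta N-(\gamma-\delta)t.$$

If $N=0$, this forces $t=0$, and Lemma 3 gives $z=\bar x$. If $N>0$, then $\varepsilon:=t/N\le\varepsilon_0$ and $t^2/k\le\varepsilon^2W$. Lemma 3 now yields

$$(\gamma-\delta)\varepsilon N+\tfrac12\big(\kappa^{-1}-\varepsilon^2\big)W\le\delta N.\tag{8}$$

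2) Step 1 applies to every $z\in\mathcal B$ with $h(z)\le f(\bar x)$, with $S$ a leading set of $z$. Since $\kappa^{-1}-\varepsilon_0^2>0$ and $N\le\sqrt{kW}$, inequality (8) bounds $W$, and hence $N$ and $t$, uniformly. This sublevel set is therefore compact. It contains $\bar x$, so $\mathcal R$ has a global minimizer.

3) Let $x$ be a global minimizer of $\mathcal R$ with leading set $S$, and suppose that $\operatorname{card}(x)>k$. By Assumption 2 b), Lemma 2 applies with $y=x-\nabla f(x)$. Form $z$ from $x$ by replacing $x_i$ with $y_i$ for $i\in S\setminus I$.

If $u=\infty$, then $z=x$ by Lemma 2. Otherwise $z$ is a gradient step in at most $k$ coordinates, so $f(z)\le f(x)$ by Assumption 2 b). In both cases $f(z)+\gamma t\le h(x)\le f(\bar x)$. The modified entries keep their signs, so $z$ satisfies (1) and $\operatorname{card}(z)>k$. Thus $z\ne\bar x$, and $N>0$ by step 1.

Lemma 2 gives $|z_i|>\gamma$ on $S\setminus I$, and hence $W>\gamma N$. Substituting in (8),

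$$\delta>(\gamma-\delta)\varepsilon+\frac\gamma2\Big(\frac1\kappa-\varepsilon^2\Big)\ge\frac{\gamma}{2\kappa},$$

where we used $\gamma-\delta\ge\gamma/2$ and $\varepsilon\le1$. This contradicts the choice of $\gamma$. Every global minimizer of $\mathcal R$ is therefore feasible, and the result follows. ∎

Assumption 1 implies Assumption 2, and $C(\kappa)/\kappa\to2$. By Theorem 2 a), the coefficient $2$ in Theorem 3 cannot be replaced by a smaller absolute constant.

### B. Rank constraints

Let $f$ now be defined on $\mathbb R^{n_1\times n_2}$, and put $n:=\min\{n_1,n_2\}$. Let $\sigma(X)\in\mathbb R^n$ list the singular values of $X$ in decreasing order. Every local minimizer $\bar X$ of $f$ subject to $\operatorname{rank}X\le k$ satisfies

$$\operatorname{rank}\bar X\le k,\qquad\bar X^T\nabla f(\bar X)=0,\qquad\nabla f(\bar X)\bar X^T=0,\tag{9}$$

as is seen by multiplying $\bar X$ on either side by matrices near the identity.

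**Theorem 4.** *Suppose that Assumption 1 holds in the Frobenius norm and that $\bar X$ satisfies (9). If $\gamma>0$ and $\gamma\ge C(\kappa)\,\sigma_1(\nabla f(\bar X))$, then the global minimizers of $f(X)+\gamma\varphi_{[k]}(\sigma(X))$ are exactly the global minimizers of $f$ subject to $\operatorname{rank}X\le k$. For $\kappa>1$, no smaller factor depending only on $\kappa$ has this property.*

*Proof:* As before, it suffices to exclude a global minimizer $X$ of the penalized problem with $\operatorname{rank}X>k$. Put $\Gamma:=-\nabla f(X)$, $\bar\Gamma:=-\nabla f(\bar X)$ and $Y:=X+\Gamma$. Then $X$ minimizes $\frac12\|Z-Y\|^2+\gamma\varphi_{[k]}(\sigma(Z))$ over $Z$.

Von Neumann's inequality states that $\|Z-Y\|\ge\|\sigma(Z)-\sigma(Y)\|$, with equality exactly when $Z$ and $Y$ have a simultaneous ordered singular value decomposition [15]. Comparison with matrices that share the singular vectors of $Y$ shows that equality holds at $X$. It also shows that $x:=\sigma(X)$ and $y:=\sigma(Y)$ satisfy the hypothesis of Lemma 2 with $\mathcal B=\mathbb R^n$. Thus

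$$X=\sum_ix_iu_iv_i^T,\qquad\Gamma=\sum_ig_iu_iv_i^T,$$

where $g=y-x\ge0$ and $y_i>\gamma$ on $\operatorname{supp}x$. By (9), there are also orthonormal families $(\bar u_j)$ and $(\bar v_j)$ such that

$$\bar X=\sum_j\bar x_j\bar u_j\bar v_j^T,\qquad\bar\Gamma=\sum_j\bar g_j\bar u_j\bar v_j^T,\qquad\bar x,\bar g\ge0,\quad\bar x_j\bar g_j=0.$$

Put $z:=x+rg$, $\bar z:=\bar x+r\bar g$ and $P_{ij}:=\langle u_i,\bar u_j\rangle\langle v_i,\bar v_j\rangle$. Since $f(X)\le f(\bar X)$ and $\langle\bar\Gamma,\bar X\rangle=0$, Lemma 1 gives

$$\|z\|^2+\|\bar z\|^2\le2\sum_{i,j}P_{ij}\big(z_i\bar z_j+(r-1)^2x_i\bar g_j\big).$$

By the Cauchy–Schwarz and Bessel inequalities, the row and column sums of $(|P_{ij}|)$ are at most one. Such a matrix is a convex combination of partial permutation matrices. All coefficients on the right are nonnegative, so the inequality remains true with $P$ replaced by some permutation matrix.

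After reordering $(\bar x,\bar g)$ by this permutation, the inequality is exactly (5). These vectors have all the properties used after (5), with $\sigma_1(\bar\Gamma)$ in place of $\delta(\bar x)$. We obtain the same contradiction.

For tightness, replace $x$ and $y(\theta)$ in (7) by a square matrix $X$ and the diagonal matrix with diagonal $y(\theta)$. The resulting quadratic still has condition number $\kappa$. By the Eckart–Young theorem, a diagonal matrix has a diagonal best approximation of rank at most $k$. The proof of Theorem 2 a) therefore applies to the diagonal matrices formed from $x^*$ and $x^\circ$. ∎

### C. Convergence of the proximal gradient method

The condition in [1] refers to the gradient at the eventual limit, which is unknown when the method starts. Theorem 1 allows the weight to be fixed beforehand.

**Corollary 2.** *Let the hypotheses of Theorem 1 hold, and suppose that $\nabla f$ has a Lipschitz constant $L_f<L$. If $x_0\in\mathcal B$ and $h(x_0)\le f(\bar x)$, then the iterates (3) converge to a local minimizer of $\mathcal P$.*

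*Proof:* The descent estimate [1, eq. (9)] reads

$$h(x_t)-h(x_{t+1})\ge\tfrac12(L-L_f)\|x_{t+1}-x_t\|^2 .$$

Together with strong convexity, it shows that the iterates are bounded and that the steps tend to zero. Passing to the limit in (3), every cluster point $x$ is a fixed point with $h(x)\le f(\bar x)$. It is feasible by Theorem 1 a).

For each leading set $S$ of $x$, the point $x$ still solves (3) at $x_t=x$ when $\varphi_{[k]}(z)$ is replaced by $\|z_{S^c}\|_1$. By the convex optimality conditions, $x$ is the unique minimizer of $f(z)+\gamma\|z_{S^c}\|_1$ over $\mathcal B$. Hence there are finitely many cluster points. Since the steps tend to zero, the sequence converges.

The limit minimizes $f$ over the points of $\mathcal B$ supported on $S$, for every $k$-element set $S\supseteq\operatorname{supp}x$. Every nearby feasible point is supported on such a set, so the limit is a local minimizer of $\mathcal P$. ∎

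## V. SPARSE LEAST SQUARES

Let $\mathcal B=\mathbb R^n$ and $f(x)=\frac12\|Ax-b\|^2$ with $A\in\mathbb R^{m\times n}$, where $m<n$ is allowed.

**Corollary 3.** *Suppose that the columns of $A$ have unit norm and that, for some $\mu>0$, $\|Ad\|^2\ge\mu\|d\|^2$ whenever $\operatorname{card}(d)\le3k$. Let $b=A\hat x+w$, where $\operatorname{card}(\hat x)\le k$ and $w\sim\mathcal N(0,\sigma^2I)$, and let $\eta\in(0,1)$. With probability at least $1-\eta$, problems $\mathcal P$ and $\mathcal R$ have the same global minimizers for every*

$$\gamma>\frac{4\sigma}{\mu}\sqrt{2\log(2n/\eta)}.$$

*Proof:* Assumption 2 holds with $L=2$, since $\|Ad\|^2\le\|d\|_1^2\le2\|d\|^2$ when $\operatorname{card}(d)\le2$. Let $\bar x$ be the least-squares fit on $\operatorname{supp}\hat x$, and let $\Pi$ be the orthogonal projection onto the span of the corresponding columns. Then $\bar x$ is polished and $\nabla f(\bar x)=-A^T(I-\Pi)w$.

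Each entry of this vector is a centred Gaussian variable with variance at most $\sigma^2$. A union bound gives $\delta(\bar x)\le\sigma\sqrt{2\log(2n/\eta)}$ with probability at least $1-\eta$. The claim follows from Theorem 3. ∎

In this setting the threshold of [3], [4] is $\|b\|$, whose square has mean $\|A\hat x\|^2+m\sigma^2$. For fixed $\mu$ and $\eta$, the threshold in Corollary 3 is of order $\sigma\sqrt{\log n}$ and does not depend on $\hat x$. Weights of this order are used in [16] to obtain error bounds and support recovery. Corollary 3 shows that they give exact agreement with best subset selection, with no lower bound on the nonzero coefficients.

## VI. CONCLUSION

For smooth strongly convex objectives on symmetric or nonnegative boxes, the pointwise condition of [1] guarantees global equivalence after multiplication by $C(\kappa)$, and this is the best factor that depends on $\kappa$ alone. The same factor applies to rank constraints, and $2\kappa$ suffices for cardinality constraints under restricted curvature bounds.

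These results do not make $\mathcal R$ easy to solve globally. As the example in Section I shows, they also cannot extend to all of its local minimizers. For fixed $k$ we have determined the best factor only up to an absolute constant, and its exact value remains open.
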